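# SERIES-PARALLEL SURROGATES FOR CONVEX RESOURCE ALLOCATION: SHARP WORST CASES, SPECIAL GRAPHS, AND EXTENSIONS

Claude

*Autonomous unpublished manuscript*

In the resource allocation problem of Monma, Schrijver, Todd and Wei, a job with work load $w$ and budget $r$ takes time $(w/r)^{1/k}$, and a fixed budget is divided among the jobs of a precedence graph so as to finish soonest. Series-parallel graphs are solved by two reduction rules. We ask how well an arbitrary precedence graph can be imitated, for all work loads at once, by a series-parallel graph of any size whose vertices carry fixed multiples of the original loads. For longest paths, such duplication of jobs is exact.

For every fixed $k>0$ we determine the worst case in two settings, and in both a trivial imitation is optimal. Over graphs of height $h$, the supremum of the least distortion of the completion time is exactly $h$, the factor lost by discarding all precedence constraints. If each load is known within a factor $\Lambda$, the supremum over all graphs is exactly a Kantorovich constant, the factor lost by keeping the nominal schedule. The proofs use martingale transforms of matrices. We also show that a graph can be imitated with arbitrary accuracy only if it is already series-parallel. On $n$ jobs the least distortion is at most $\sqrt n$, and square grids require a positive power of $n$; the best exponent is left open. The results extend to perfect graphs.

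*Key words.* Resource allocation, equivalent load, series-parallel graphs, martingale transforms, perfect graphs.

**1. Introduction.** A project consists of $n$ jobs, the vertices of a directed acyclic graph $G=(V,E)$. Job $v$ has a load $w_v>0$, and with budget $r_v$ it takes time $(w_v/r_v)^{1/k}$. Throughout, $k>0$ is fixed and $p=k+1$. A *chain* is a set of jobs lying on one directed path, and an *antichain* is a set containing no chain of two jobs. The *height* $h(G)$ and the *width* $\alpha(G)$ are the largest sizes of a chain and of an antichain.

Monma, Schrijver, Todd and Wei [MSTW] show that the least completion time with total budget $B$ is $(W_G(w)/B)^{1/k}$, where

$$
W_G(w)=\min\Big\{\sum_{v\in V}w_vx_v^{-k}:\ x>0,\ \sum_{v\in C}x_v\le 1\text{ for all chains }C\Big\}. \tag{1.1}
$$

The minimizer is unique, and we call its entries durations. The number $W_G(w)$ is the *equivalent load* of the project. By [MSTW, Theorem 4], connecting two projects with equivalent loads $F_1$ and $F_2$ gives

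$$
F_1+F_2\quad\text{in parallel},\qquad \big(F_1^{1/p}+F_2^{1/p}\big)^p\quad\text{in series}. \tag{1.2}
$$

These rules solve every series-parallel graph.

The classical way to apply series and parallel reductions to other project networks is to duplicate jobs (see [Do, BKS]). For longest paths this loses nothing, since one can place copies of all maximal chains in parallel. We ask whether duplication makes the rules (1.2) universal as well.

A *surrogate* is a series-parallel graph in which each vertex carries a load $cw_v$, for a job $v$ and a constant $c>0$ depending on the vertex. Its size, its depth and the number of copies of each job are unrestricted. Its equivalent load is a *formula*, meaning a function built from terms $cw_v$ by the rules (1.2). The *distortion* of a formula $F$ on a set $\mathcal W$ of positive load vectors is

$$
\sup_{w,w'\in\mathcal W}\left(\frac{W_G(w)}{F(w)}\cdot\frac{F(w')}{W_G(w')}\right)^{1/k}.
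$$

This is the factor within which $F$, suitably scaled, predicts the optimal completion time. We do not require the surrogate to supply a feasible allocation.

Let $\delta(G)$ be the infimum over all formulas of the distortion on all positive loads. For nominal loads $\bar w>0$ and $\Lambda>1$, let $\delta(G;\bar w,\Lambda)$ be the corresponding infimum for $\mathcal W=\{w:\bar w\le w\le\Lambda\bar w\}$. We will need the generalized Kantorovich constant

$$
K(\Lambda)=\max_{0\le\rho\le1}\left(\frac{1-\rho+\rho\Lambda}{(1-\rho+\rho\Lambda^{1/p})^p}\right)^{1/k}.
$$

For $k=1$ it equals $(1+\sqrt\Lambda)^2/(4\sqrt\Lambda)$. The obvious surrogates give the following bounds.

LEMMA 1 (Trivial Surrogates). (a) *If $G$ has $c$ maximal chains, then $\delta(G)\le\min\{h(G),\alpha(G),c^{1/k}\}$.*

(b) *For all $\bar w>0$ and $\Lambda>1$, we have $\delta(G;\bar w,\Lambda)\le K(\Lambda)$.*

PROOF. (a) Put all jobs in parallel, so that $F=\sum_v w_v$. Feasible durations are at most 1, and the constant duration $1/h(G)$ is feasible. Hence $F\le W_G\le h(G)^kF$.

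Next put all jobs in series. By Dilworth's Theorem, a feasible $x$ has $\sum_vx_v\le\alpha(G)$. Hence $W_G\le F\le\alpha(G)^kW_G$.

Finally, let $F=\sum_CW_C$, summed over the maximal chains. Then $F\le cW_G$. Giving each job the least of its optimal durations in the chains through it shows that $W_G\le F$.

(b) Let $\bar x$ be optimal for $\bar w$, and take $F(w)=\sum_vw_v\bar x_v^{-k}$. The numbers $b_v=\bar w_v\bar x_v^{-k}/W_G(\bar w)$ sum to 1. First-order optimality gives $\sum_vb_vx_v/\bar x_v\le1$ for every feasible $x$. With $\xi_v=w_v/\bar w_v\in[1,\Lambda]$, Hölder's inequality therefore gives

$$
\Big(\sum_vb_v\xi_v^{1/p}\Big)^p\le\frac{W_G(w)}{W_G(\bar w)}\le\sum_vb_v\xi_v=\frac{F(w)}{W_G(\bar w)}.
$$

Write $\sum_vb_v\xi_v^{1/p}=1-\rho+\rho\Lambda^{1/p}$. By convexity of $t\mapsto t^p$, we have $\sum_vb_v\xi_v\le1-\rho+\rho\Lambda$. Thus $1\le F/W_G\le K(\Lambda)^k$. ■

The bound $c^{1/k}$ tends to 1 as $k\to\infty$, in agreement with the case of longest paths. The bounds $h(G)$ and $K(\Lambda)$ come from linear formulas, which never use the series rule. Our main result is that, for every fixed $k$, neither of these two bounds can be improved in the worst case.

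The closest earlier work we know is that of Salamon and Galpin [SG], on fixed durations and without duplication. They show that a series-parallel extension chosen before the durations are known can slow a project by more than a factor 2, and they observe that the factor is unbounded. Duplication removes their obstruction entirely. The rules (1.2) reappear in speed scaling [ABDR], and Bunde [Bu] excludes exact solutions by radicals for a related scheduling problem; such algebraic arguments do not limit approximation. Nested power sums are universal approximators for convex technologies when their exponents and degrees of homogeneity may be chosen freely [Me]. Here the model fixes the exponents. Qiu [Qi] studies the normed spaces obtained by iterating two exponents. We know of no earlier lower bound for surrogates with duplication.

In §2 we prove that a formula, whatever its size, is almost uncorrelated with a Hadamard pattern planted in a certain family of loads. In §3 we build graphs whose equivalent loads follow that pattern, and conclude that

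$$
\sup_{h(G)=h}\delta(G)=h,\qquad \sup_{G,\bar w}\delta(G;\bar w,\Lambda)=K(\Lambda).
$$

In §4 we prove $\delta(G)\le\sqrt n$, and show that for each $\epsilon>0$ the distortion can be at least $h^{1-\epsilon}$ on graphs of size polynomial in $h$. In §5 we characterize the graphs with $\delta(G)=1$ and give an explicit polynomial lower bound for square grids. In §6 we treat perfect graphs.

**2. A mixing theorem.** We first show that all formulas are analytic in a uniform way. Sector properties of this kind are familiar for effective conductivities; see [Mi]. Write $e^{\theta u}$ for the vector with entries $e^{\theta u_v}$, and $\mathbf 1$ for the vector of ones.

LEMMA 2 (Sector Lemma). *Let $F$ be a formula and $u\in[-1,1]^V$. Then*

$$\psi(\theta)=\log F(e^{\theta u})-\log F(\mathbf 1)$$

*extends holomorphically to the strip $|\operatorname{Im}\theta|<\pi/2$. At every real point, its Taylor coefficient of order $d\ge1$ has absolute value at most $(2/\pi)^{d-1}$. In particular, these functions are bounded on compact subsets of the strip, uniformly in $V$, $F$ and $u$.*

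PROOF. We show by induction that the extension exists and satisfies $|\operatorname{Im}\psi(\theta)|\le|\operatorname{Im}\theta|$. For a single term, $\psi=\theta u_v$. Either rule in (1.2) gives

$$
\psi=\gamma^{-1}\log\big(\lambda e^{\gamma\psi_1}+(1-\lambda)e^{\gamma\psi_2}\big),\qquad \gamma\in\{1,1/p\},\quad 0<\lambda<1.
$$

Both exponentials lie in the sector $\{z\ne0:|\arg z|\le\gamma|\operatorname{Im}\theta|\}$, which is convex and lies in the right half-plane. The principal logarithm therefore gives the required extension.

The Taylor coefficients $c_d$ at a real point $\theta_0$ are real. For $0<\varrho<\pi/2$ we thus have $\operatorname{Im}\psi(\theta_0+\varrho e^{it})=\sum_{d\ge1}c_d\varrho^d\sin dt$, whence

$$
|c_d|\varrho^d\le\frac1\pi\int_0^{2\pi}\varrho\,|\sin t\,\sin dt|\,\mathrm{d}t\le\varrho .
$$

Now let $\varrho\to\pi/2$. The last assertion follows from these bounds and $\psi(0)=0$. ■

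We also need the fact that the Schatten classes have the UMD property ([Bo]; see [HNVW, §5.4]). Let $\|A\|_{S_q}$ be the $\ell_q$ norm of the singular values of a matrix $A$. For each $1<q<\infty$ there is a constant $\beta_q$, independent of the matrix size, such that every finite sequence of matrix-valued martingale differences $A_t$ and every choice of signs satisfy

$$
\mathbb E\Big\|\sum_t\pm A_t\Big\|_{S_q}^q\le\beta_q^q\,\mathbb E\Big\|\sum_tA_t\Big\|_{S_q}^q. \tag{2.1}
$$

For $1\times1$ matrices this is Burkholder's inequality.

Let $M\ge4$ be a power of 4, and let $H$ be an $M\times M$ Hadamard matrix whose entries sum to zero. For $M=4$, take the matrix with $-1$ on the diagonal and $1$ elsewhere, and negate two rows. For larger $M$, take its Kronecker powers. Call a pair $(i,j)\in[M]^2$ *positive* or *negative* according to the sign of $H_{ij}$, and write $\mathbb E_+$ and $\mathbb E_-$ for the averages over these two sets of pairs.

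Given an integer $m\ge2$, a *type* is an element $\tau=(y,z)$ of $\mathcal T=\mathbb Z_m^M\times\mathbb Z_m^M$. A function $\phi:\mathbb Z_m\to(0,\infty)$ defines $M^2$ load vectors indexed by types:

$$
w^{ij}_{(y,z)}=\phi(y_i+z_j). \tag{2.2}
$$

THEOREM 3 (Mixing Theorem). *Fix $m$, $\phi$ and $\epsilon>0$. For all sufficiently large $M$, every formula $F$ in variables indexed by $\mathcal T$ satisfies*

$$
\big|\mathbb E_+\log F(w^{ij})-\mathbb E_-\log F(w^{ij})\big|\le\epsilon .
$$

PROOF. Suppose that the inequality fails for formulas $F=F_M$ along a sequence $M\to\infty$. We suppress the index $M$. Fix $\theta_1>\max|\log\phi|$, put $u^{ij}=\theta_1^{-1}\log w^{ij}$, and let $\psi^{ij}$ be the function of Lemma 2 for $F$ and $u^{ij}$. Put

$$
g(\theta)=M^{-2}\sum_{i,j}H_{ij}\psi^{ij}(\theta).
$$

The difference in the theorem is $2g(\theta_1)$, and the functions $g$ are uniformly bounded on compact subsets of the strip. We will show that each Taylor coefficient of $g$ at 0 tends to zero. By Montel's theorem and the identity theorem, this gives $g(\theta_1)\to0$, a contradiction.

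*A recursion for the coefficients.* Insert nodes with one child into the tree of $F$, so that all leaves have the same depth, the internal nodes at even depth are series nodes, and those at odd depth are parallel nodes. Let $F_a$ be the subformula at node $a$. Put $\gamma_a=1/p$ at a series node and $\gamma_a=1$ at a parallel node. Then $F_a^{\gamma_a}=\sum_bF_b^{\gamma_a}$, summed over the children $b$ of $a$.

Descend from the root at random, moving from $a$ to $b$ with probability $(F_b(\mathbf 1)/F_a(\mathbf 1))^{\gamma_a}$. This gives a path $a_0,a_1,\dots$ ending in a random leaf $\ell$, whose law does not depend on $(i,j)$. Let $E_t$ be conditional expectation given $a_t$, and put

$$
\Pi=\sum_{t\text{ odd}}(E_t-E_{t-1}).
$$

This is an orthogonal projection on the functions of $\ell$.

Fix $(i,j)$ and a real $\theta$. Let $\psi_a$ be the function of Lemma 2 for $F_a$ and $u^{ij}$, and define

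$$
R_t=\exp\big(\gamma_{a_{t-1}}(\psi_{a_t}-\psi_{a_{t-1}})\big),\qquad X=\prod_{t\text{ odd}}R_t,\qquad Y=\prod_{t\text{ even}}R_t .
$$

The identity at node $a_{t-1}$ says that $E_{t-1}R_t=1$. Hence $E_tX$ and $E_tY$ are obtained by dropping the factors with index greater than $t$, and

$$
E_0X=E_0Y=1,\qquad \Pi X=X-1,\qquad \Pi Y=0 .
$$

Let $U(\ell,i,j)$ be the entry of $u^{ij}$ at the type labelling the leaf $\ell$. Telescoping along the path gives

$$
p\log X+\log Y=\theta U-\psi^{ij}(\theta). \tag{2.3}
$$

Expand $X=1+\sum_{d\ge1}X_d\theta^d$, $Y=1+\sum_{d\ge1}Y_d\theta^d$ and $\psi^{ij}=\sum_{d\ge1}c_d\theta^d$. Comparing coefficients in (2.3) gives $pX_d+Y_d+c_d=Z_d$. Here $Z_1=U$, and for $d>1$, $Z_d$ is a polynomial in the $X_e$ and $Y_e$ with $e<d$, whose coefficients depend only on $d$ and $p$. Applying $E_0$ and $\Pi$, we obtain

$$
c_d=E_0Z_d,\qquad X_d=p^{-1}\Pi Z_d,\qquad Y_d=Z_d-\Pi Z_d-E_0Z_d. \tag{2.4}
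$$

Thus $c_d$ is obtained from $U$ by sums, scalar multiples, products, $E_0$ and $\Pi$. The expression that does this is the same for every formula.

*Two norms.* An *array* is a real function of $(\ell,i,j)$. Inner products and $L^q$ norms are taken with $i$ and $j$ uniform and independent of each other and of $\ell$. The operators $E_0$ and $\Pi$ act on the variable $\ell$. A *rectangle* is an array $a(\ell,i)b(\ell,j)$ with $|a|,|b|\le1$. Define

$$
\|\zeta\|_{\rm cut}=\max_{R\text{ a rectangle}}|\langle\zeta,R\rangle|,
$$

$$
\|\zeta\|_\square^4=\mathbb E\big[\zeta(\ell,i,j)\,\zeta(\ell,i,j')\,\zeta(\ell,i',j)\,\zeta(\ell,i',j')\big]=M^{-4}\,\mathbb E\,\|\zeta(\ell,\cdot,\cdot)\|_{S_4}^4 .
$$

The comparison of these norms is standard in the theory of quasirandomness [CGW, Go]. In the form we need, it reads

$$
\|\zeta\|_{\rm cut}\le\|\zeta\|_\square,\qquad \|\zeta\|_\square^4\le A^3\|\zeta\|_{\rm cut}+3\|\zeta\|_8^5/A\quad\text{for all }A>0. \tag{2.5}
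$$

The first inequality holds because the operator norm is at most the $S_4$ norm. For the second, truncate the last three factors in $\|\zeta\|_\square^4$ to $[-A,A]$. Truncation changes $\zeta$ by at most $\zeta^2/A$, so by Hölder's inequality the total change is at most $3\|\zeta\|_8^5/A$. For fixed $i'$ and $j'$, the product of the three truncated factors is $A^3$ times a rectangle.

By (2.1) and Jensen's inequality, $\Pi$ and $E_0$ are bounded independently of $M$ and $F$, both on $L^q$ for each $1<q<\infty$ and in the norm $\|\cdot\|_\square$.

*Structured sequences.* Consider sequences of arrays indexed by $M$. Call a sequence *tame* if it is bounded in $L^q$ for each finite $q$. The tame sequences are closed under linear combinations, products, $E_0$ and $\Pi$.

Call a tame sequence $\zeta$ *null* if $\|\zeta\|_\square\to0$. By (2.5), it is equivalent that $\|\zeta\|_{\rm cut}\to0$. The first description shows that $E_0$ and $\Pi$ preserve null sequences. The second shows that multiplication by a sequence of rectangles preserves them.

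Call a tame sequence $f$ *structured* if $\langle\zeta,f\rangle\to0$ for every null $\zeta$. The structured sequences form a vector space containing all sequences of rectangles. This space is closed under $E_0$ and $\Pi$, since both operators are self-adjoint.

It is also closed under products. Let $f$ and $f'$ be structured and let $\zeta$ be null. For every sequence of rectangles $R$, we have $\langle\zeta f,R\rangle=\langle\zeta R,f\rangle\to0$. Choosing $R$ to attain the cut norm shows that $\zeta f$ is null. Hence $\langle\zeta,ff'\rangle=\langle\zeta f,f'\rangle\to0$.

Finally, if $(y(\ell),z(\ell))$ is the type of the leaf $\ell$, then

$$
U(\ell,i,j)=\theta_1^{-1}\sum_{s,t\in\mathbb Z_m}\log\phi(s+t)\;1[y_i(\ell)=s]\;1[z_j(\ell)=t].
$$

This is a fixed linear combination of $m^2$ rectangles, so $U$ is structured. By (2.4), every $c_d$ is structured. The sequence $H$ is null, because $\|H\|_\square^4=1/M$. The $d$th Taylor coefficient of $g$ is $\langle H,c_d\rangle$, which therefore tends to zero. ■

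**3. Sharp worst cases.** Our lower bounds all have the following form. A *certificate of value $D$* for $G$ is a pair $\sigma^+,\sigma^-$ of finitely supported probability distributions on positive load vectors such that every formula $F$ satisfies

$$
\mathbb E_{\sigma^+}\log(W_G/F)-\mathbb E_{\sigma^-}\log(W_G/F)\ge k\log D. \tag{3.1}
$$

Every formula then has distortion at least $D$ on the union of the two supports.

Suppose that each job of $G$ is assigned a type and receives the load (2.2) of that type. On such loads, a formula in the jobs is a formula in the types. Let $M$ be large enough for Theorem 3, and suppose that $W_G(w^{ij})\ge A_+$ for all positive pairs and $W_G(w^{ij})\le A_-$ for all negative pairs. The uniform distributions on these two families then form a certificate of value

$$
\big(e^{-\epsilon}A_+/A_-\big)^{1/k}. \tag{3.2}
$$

To bound $W_G$ from below we use disjoint chains. By (1.2), a chain of $h$ jobs, each with load $w$, contributes at least $h^pw$ to (1.1).

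3.1. *Graphs of given height.* The following construction resembles the graphs with many large induced matchings in [RS, FLN].

THEOREM 4 (Height Theorem). *For every integer $h\ge2$ and every $D$ with $1<D<h$, some directed acyclic graph of height $h$ has a certificate of value $D$. Hence $\sup\{\delta(G):h(G)=h\}=h$.*

PROOF. Let $0<\epsilon<1$, $m=2h$ and $\eta=\epsilon^p/(m^ph^k)$. Put $\phi(0)=1$ and $\phi(s)=\eta$ for $s\ne0$. Choose $M$ by Theorem 3.

The jobs are the triples $(t,y,z)$ with $t\in[h]$ and type $(y,z)\in\mathcal T$. Let $\mathbf e_i$ be the $i$th unit vector. For each positive pair $(i,j)$ and each $t<h$, include the edges

$$
(t,y,z)\longrightarrow(t+1,\ y+\mathbf 1-\mathbf e_i,\ z+\mathbf 1-\mathbf e_j),
$$

and say that they have *direction* $(i,j)$. The graph has height $h$.

Now fix any pair $(i,j)$. Call a job *heavy* if $y_i+z_j=0$; there are $b=n/m$ heavy jobs. An edge of direction $(i,j)$ leaves $y_i+z_j$ unchanged. An edge of any other direction increases it by 1 or 2.

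If $(i,j)$ is positive, the edges of direction $(i,j)$ partition the heavy jobs into $b/h$ chains of size $h$. Hence $W_G(w^{ij})\ge bh^k$.

If $(i,j)$ is negative, a path with at least one edge increases $y_i+z_j$ by an integer between 1 and $2h-2$, which is nonzero modulo $m$. The heavy jobs therefore form an antichain. Give them duration $1-\epsilon$ and give the other jobs duration $\epsilon/h$. This is feasible, so

$$
W_G(w^{ij})\le b(1-\epsilon)^{-k}+mb\,\eta\,(h/\epsilon)^k\le b\big((1-\epsilon)^{-k}+\epsilon\big).
$$

The resulting value (3.2) tends to $h$ as $\epsilon\to0$. Lemma 1(a) supplies the upper bound. ■

3.2. *Loads known within a factor.* The loads above vary widely. When their range is bounded, we need a graph that behaves almost like a parallel connection for positive pairs and almost like a series connection for negative pairs.

THEOREM 5 (Uncertainty Theorem). *Let $\Lambda>1$ and $1<D<K(\Lambda)$. There is a directed acyclic graph on which every formula has distortion at least $D$, even if all loads are restricted to $\{1,\Lambda\}$. Hence $\sup_{G,\bar w}\delta(G;\bar w,\Lambda)=K(\Lambda)$.*

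PROOF. Choose a rational $\rho=a/m\in(0,1)$ and $\epsilon>0$ so that

$$
\mu=1-\rho+\rho\Lambda^{1/p}\quad\text{and}\quad\nu=1-\rho+\rho\Lambda
$$

satisfy $e^{-3\epsilon}\nu/\mu^p\ge D^k$. Let $\phi$ equal $\Lambda$ on $a$ elements of $\mathbb Z_m$ and 1 on the others. Choose $M$ by Theorem 3.

For a pair $s=(i,j)$, let $\mathcal T_s$ be the set of types with load $\Lambda$ in $w^s$. Each $\mathcal T_s$ has density $\rho$. These sets are pairwise independent, because for distinct pairs the homomorphism $(y,z)\mapsto(y_i+z_j,\,y_{i'}+z_{j'})$ is onto $\mathbb Z_m^2$.

Let $Q$ be the set of negative pairs, and define $\Delta(\tau)\in\mathbb Z^Q$ by

$$
\Delta_s(\tau)=m\cdot1[\tau\in\mathcal T_s]-a\qquad(s\in Q).
$$

By pairwise independence,

$$
\sum_{\tau\in\mathcal T_s}\Delta(\tau)=\sum_{\tau\notin\mathcal T_s}\Delta(\tau)=0\qquad\text{for every positive }s. \tag{3.3}
$$

We will choose a large integer $L$ and then a larger integer $h$. The jobs are the triples $(t,\tau,q)$ with $t\in[h]$, type $\tau\in\mathcal T$ and *position* $q\in[L]^Q$. For every $\tau'$, join $(t,\tau,q)$ to $(t+1,\tau',q+\Delta(\tau))$ whenever the latter is a job.

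Let $s$ be positive. Take a permutation $\pi$ of $\mathcal T$ whose two cycles are $\mathcal T_s$ and its complement. Starting from $(1,\tau,q)$, repeatedly take the step

$$
(t,\tau,q)\longrightarrow(t+1,\pi\tau,q+\Delta(\tau)).
$$

By (3.3), each coordinate of the position stays within $R=m|\mathcal T|$ of its initial value. So if all coordinates start in $(R,L-R]$, we obtain a chain of $h$ jobs, all with load $w^s_\tau$. These chains are disjoint, since the step is injective. Since $n=h|\mathcal T|L^{|Q|}$, it follows that

$$
W_G(w^s)\ge h^p\,\nu\,|\mathcal T|\,(L-2R)^{|Q|}=nh^k\nu\,(1-2R/L)^{|Q|}.
$$

Fix $L>2R$ so large that this is at least $e^{-\epsilon}nh^k\nu$.

Now let $s$ be negative, and consider a path with $t\le h$ jobs, $b$ of which have load $\Lambda$. The sum of $\Delta_s$ over its jobs is $m(b-\rho t)$. Apart from its last term, this sum is a difference of two elements of $[L]$. Hence $b\le\rho t+L+1$, and the sum of $(w^s_v)^{1/p}$ along the path is at most

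$$
T=h\mu+(L+1)\Lambda^{1/p}.
$$

The durations $x_v=(w^s_v)^{1/p}/T$ are therefore feasible, and they give $W_G(w^s)\le n\mu T^k$. For large $h$ this is at most $e^{\epsilon}nh^k\mu^p$.

By (3.2) we have a certificate of value $D$. Lemma 1(b) supplies the upper bound. ■

**4. Dependence on the number of jobs.** Theorem 3 is proved by compactness and gives no explicit bound on the size of the graphs in §3. In this section we bound the distortion in terms of $n$. The upper bound combines John's ellipsoid, used as in [GHIM], with the classical representation of power sums by stable laws [BDK].

THEOREM 6. *Every directed acyclic graph on $n$ jobs has $\delta(G)\le\sqrt n$. This holds even if surrogates are restricted to series connections of antichains.*

PROOF. Let $P$ be the set of $x\in\mathbb R^V$ with $\sum_{v\in C}|x_v|\le1$ for all chains $C$. By John's theorem [Jo], the unique ellipsoid $\mathcal E$ of largest volume in $P$ satisfies $\mathcal E\subseteq P\subseteq\sqrt n\,\mathcal E$. By uniqueness it is invariant under sign changes, so $\mathcal E=\{x:\sum_v(x_v/e_v)^2\le1\}$ for some $e>0$.

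Put $a_v=w_ve_v^{-k}$ and $s=2/(k+2)$. The minimum of $\sum_vw_vx_v^{-k}$ over the positive points of $\mathcal E$ is $\|a\|_s=(\sum_va_v^s)^{1/s}$. Hence

$$
n^{-k/2}\|a\|_s\le W_G(w)\le\|a\|_s .
$$

It remains to approximate a multiple of $\|a\|_s$ by formulas. Note that $1/p<s<1$. Let $S$ and $S_v$ ($v\in V$) be independent positive stable variables with Laplace transform $e^{-\lambda^s}$. Then $\sum_va_vS_v$ has the law of $\|a\|_sS$, and $\mathbb ES^{1/p}<\infty$. Thus

$$
\mathbb E\Big(\sum_va_vS_v\Big)^{1/p}=\|a\|_s^{1/p}\,\mathbb ES^{1/p}.
$$

Replace each $S_v$ by a positive variable $S'_v$ with finitely many values. Since $t^{1/p}$ is subadditive, the left side changes by at most $\|a\|_s^{1/p}\sum_v\mathbb E|S_v-S_v'|^{1/p}$. The last sum can be made arbitrarily small.

The $p$th power of the new left side is the equivalent load of a series connection of antichains. There is one antichain for each outcome $\omega$ of $(S'_v)$, and in it job $v$ carries the load $\Pr(\omega)^pS'_v(\omega)a_v$. ■

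For lower bounds we use the *lexicographic product* $G_1[G_2]$, obtained by replacing each job of $G_1$ with a copy of $G_2$. In it, $(u,v)$ precedes $(u',v')$ if $u$ precedes $u'$, or if $u=u'$ and $v$ precedes $v'$. A similar amplification, for a different invariant, is used in [Qi].

LEMMA 7 (Product Lemma). *If $G_1$ and $G_2$ have certificates of values $D_1$ and $D_2$, then $G_1[G_2]$ has a certificate of value $D_1D_2$.*

PROOF. Let $w\otimes w'$ have entries $w_uw'_v$. Durations in $G_1[G_2]$ are feasible exactly when the lengths $x_u$ of the longest chains within the copies are feasible for $G_1$. Given $x_u$, the least cost of copy $u$ is $w_uW_{G_2}(w')x_u^{-k}$. Hence

$$
W_{G_1[G_2]}(w\otimes w')=W_{G_1}(w)\,W_{G_2}(w').
$$

If $F$ is a formula for $G_1[G_2]$, then $F(w\otimes w')$ is a formula in either factor when the other is fixed. Draw $w$ and $w'$ independently from $\sigma_1^+$ and $\sigma_2^+$. Replacing $\sigma_1^+$ by $\sigma_1^-$ lowers the expectation of $\log(W_{G_1[G_2]}/F)$ by at least $k\log D_1$. Then replacing $\sigma_2^+$ by $\sigma_2^-$ lowers it by at least a further $k\log D_2$. ■

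THEOREM 8. *For every $0<\epsilon<1$ there is $c=c(k,\epsilon)>0$ such that arbitrarily large directed acyclic graphs satisfy $h(G)\ge n^c$ and $\delta(G)\ge h(G)^{1-\epsilon}$.*

PROOF. By Theorem 4, some graph of height 2, say on $n_0$ jobs, has a certificate of value $2^{1-\epsilon}$. Its $j$th lexicographic power has $n_0^j$ jobs and height $2^j$. By Lemma 7 it has a certificate of value $2^{(1-\epsilon)j}$. Take $c=1/\log_2n_0$. ■

**5. Special graphs.** We now give explicit lower bounds, which use only Lemmas 2 and 7. Since $W_G$ depends only on the partial order generated by $G$, we identify $G$ with that order.

If $G'$ is an induced suborder of $G$, then $\delta(G')\le\delta(G)$. To see this, let the loads outside $G'$ tend to zero. Then $W_G$ tends to $W_{G'}$, and a formula of finite distortion tends to a formula in the remaining jobs.

5.1. *Graphs with arbitrarily accurate surrogates.* Let $\mathsf N$ be the order on $\{a,b,c,d\}$ whose only relations are $a<c$, $b<c$ and $b<d$. An order is series-parallel exactly when it has no induced $\mathsf N$ [VTL]. Put

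$$
\lambda_k=\frac{k^2}{615\,(k+1)^3}.
$$

THEOREM 9 (Gap Theorem). *The order $\mathsf N$ has a certificate of value $e^{\lambda_k}$. Consequently $\delta(G)=1$ if $G$ is series-parallel, and $\delta(G)\ge e^{\lambda_k}$ otherwise.*

PROOF. Take $w_a=w_d=e^\theta$ and $w_b=w_c=e^{-\theta}$. By symmetry and uniqueness, the optimum has $x_b=x_c=x\le1/2$ and $x_a=x_d=1-x$. The constraint $x\le1/2$ is tight for $\theta\le0$ and slack for $\theta>0$. Minimizing over $x$ gives $\log W_{\mathsf N}=(p+1)\log2+\varphi(\theta)$, where

$$
\varphi(\theta)=\begin{cases}\log\cosh\theta,&\theta\le0,\\ p\log\cosh(\theta/p),&\theta\ge0.\end{cases}
$$

The second derivative of $\varphi$ jumps at 0, and we show that no formula can follow this jump.

Put $\kappa=k/p$ and $t=\kappa/8$, and define

$$
\mathcal Lf=f(-2t)-2f(-t)+2f(t)-f(2t).
$$

This is a multiple of a third divided difference, so for smooth $f$ it equals $-2t^3f'''(\xi)$ for some $\xi$. Let $\psi$ be the function of Lemma 2 for any formula along our family of loads. Then $|\psi'''|\le24/\pi^2<5/2$, so $|\mathcal L\psi|\le5t^3$.

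Next let $g(\theta)=\log\cosh\theta-p\log\cosh(\theta/p)$. For some $\xi\in(0,2t)$,

$$
\mathcal L\varphi=g(2t)-2g(t)+g(0)=t^2g''(\xi).
$$

Here $g''(\xi)\ge1-\xi^2-1/p\ge\kappa-4t^2\ge15\kappa/16$. Therefore

$$
\tfrac13\,\mathcal L(\varphi-\psi)\ge\frac{t^2}{3}\Big(\frac{15\kappa}{16}-\frac{5\kappa}{8}\Big)=\frac{5\kappa^3}{3072}>k\lambda_k .
$$

This is (3.1), with $\sigma^+$ giving masses $1/3$ and $2/3$ to $\theta=-2t$ and $\theta=t$, and $\sigma^-$ giving masses $1/3$ and $2/3$ to $\theta=2t$ and $\theta=-t$. The second assertion follows because a series-parallel order is its own surrogate and every other order contains $\mathsf N$. ■

5.2. *Planar grids.* For equal loads, the planar grid is solved in closed form in [MSTW, §5.2] by merging each level into a single job. No surrogate comes close to doing this for all loads.

THEOREM 10. *Let $G$ be the product order on $[m]\times[m]$. Then*

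$$
\delta(G)\ge\exp\big(\lambda_k\lfloor\log_4m\rfloor\big)\ge e^{-\lambda_k}\,n^{\lambda_k/\log 16}.
$$

PROOF. The order $\mathsf N$ is the intersection of the linear orders $a,b,c,d$ and $b,d,a,c$. Its $j$th lexicographic power is therefore the intersection of two linear orders on $4^j$ elements. Sending each element to its pair of ranks embeds this power as an induced suborder of $G$ whenever $4^j\le m$. Now apply Theorem 9 and Lemma 7. ■

Thus the largest distortion on $n$ jobs is $n^{\Theta(1)}$ for each fixed $k$. Our explicit exponent is small, and we do not know whether the exponent $1/2$ in Theorem 6 can be lowered.

**6. Extension to perfect graphs.** Following [MSTW, §6], let $G$ now be an undirected perfect graph, and replace chains by cliques in (1.1). Then $h(G)$ is the clique number and $\alpha(G)$ is the largest size of a stable set.

Lemma 1 and Theorem 6 hold with the same proofs, since $G$ can be covered by $\alpha(G)$ cliques. The lower bounds carry over because comparability graphs are perfect. In this larger class, the bound $\alpha(G)$ of Lemma 1 is sharp as well. Recall that the *cographs* are the comparability graphs of series-parallel orders.

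THEOREM 11. *For every integer $a\ge2$, the supremum of $\delta(G)$ over perfect graphs with $\alpha(G)=a$ is $a$. A perfect graph has $\delta(G)=1$ if it is a cograph, and $\delta(G)\ge e^{\lambda_k}$ otherwise.*

PROOF. Take the graph in the proof of Theorem 4 with $h=a$, and let $G$ be the complement of its comparability graph. Then $G$ is perfect and $\alpha(G)=a$. Keep the notation of that proof.

For a negative pair, the $b$ heavy jobs form a clique, so $W_G(w^{ij})\ge b^p$.

For a positive pair, they are covered by $b/a$ stable sets, so each clique contains at most $b/a$ of them. Give them duration $(1-\epsilon)a/b$ and give the other jobs duration $\epsilon/n$. Since $n=mb$, this yields

$$
W_G(w^{ij})\le b^pa^{-k}(1-\epsilon)^{-k}+\eta\,n^p\epsilon^{-k}=b^pa^{-k}\big((1-\epsilon)^{-k}+\epsilon\big).
$$

Theorem 3 is symmetric in the two signs. It therefore gives certificates whose values tend to $a$ as $\epsilon\to0$.

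A graph that is not a cograph contains an induced path on four vertices [Se], which is the comparability graph of $\mathsf N$. The second assertion now follows as in Theorem 9. ■

We do not know whether the bound $\alpha(G)$ is sharp already for directed acyclic graphs.

Our results can also be read as statements about norms. For $1\le s<t<\infty$, take $p=t/s$ and put $\|x\|_G=W_G(|x|^t)^{1/t}$. The function $W_G$ is concave, and $b\mapsto W_G(b^p)$ is convex because $b^px^{1-p}$ is jointly convex. Hence this lattice norm is $s$-convex and $t$-concave with constants 1.

The sublattices of finite iterated sums $\ell_s(\ell_t(\ell_s(\cdots)))$ have exactly the norms $F(|x|^t)^{1/t}$, with $F$ a formula. So the infimal distortion of a lattice embedding of $\|\cdot\|_G$ into such a sum is $\delta(G)^{1/s-1/t}$. By Theorem 8, these iterated sums do not contain all finite-dimensional $s$-convex, $t$-concave lattices as sublattices with any bounded distortion, even when the depth is unrestricted.
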